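\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\dom}{\operatorname{D}}
\newcommand{\spec}{\operatorname{Spec}}
\newcommand{\jx}{\langle x\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\ker}{\operatorname{Ker}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}

\title{On the convergence of the quadratic method without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The convergence of the quadratic method to an eigenvalue of finite multiplicity of a self-adjoint operator is studied without assuming that the eigenvalue is isolated. The spectral gap is replaced by a gap $\gamma$ relative to the trial space. If the eigenvectors are limits of trial vectors with residual $\varepsilon\to0$ and $\limsup\varepsilon/\gamma<1$, then the second order spectrum approximates the eigenvalue with the correct multiplicity and with error at most $(1+o(1))\varepsilon$. The threshold $1$ is shown to be sharp whenever the eigenvalue lies in an interval of spectrum. For Schr\"odinger operators satisfying a Mourre estimate, the criterion is met at embedded eigenvalues by sufficiently fine discretisations of large balls. Exact asymptotics are found for $C^1$ elements of degree $r$ in one dimension, for smooth potentials and exponentially decaying eigenfunctions, under conditions linking the mesh size $h$ to the truncation and to $\gamma$. In that setting the real parts converge at the Galerkin order $h^{2r}$.
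\end{abstract}

\tableofcontents

\section{Introduction}

The quadratic method assigns to a self-adjoint operator $A$ and a trial space $\cL$ a finite set of complex numbers, the second order spectrum. Each of its points $z$ certifies that the spectrum of $A$ meets the segment with centre $\Re z$ and half-length $|\Im z|$. This requires no information on $A$, and it holds inside the essential spectrum as well as outside it. The convergence theory for eigenvalues is less general, since it assumes that the eigenvalue is isolated.

Second order spectra were introduced by Davies \cite{Da}, and their use for eigenvalue enclosures is due to Shargorodsky \cite{Sh00} and to Levitin and Shargorodsky \cite{LS}. Convergence to isolated eigenvalues of finite multiplicity was proved by Boulton \cite{B06,B07}, and multiplicities were treated by Boulton and Strauss \cite{BS}. Boulton and Hobiny \cite[Corollary~3.2]{BH} showed that if the eigenvectors\footnote{The statement in \cite{BH} should be read with an orthonormal set that spans the eigenspace. If an eigenvector is left out, the span of that set and of a small perturbation of the missing vector has $\varepsilon=0$, and yet it can produce points near $\lambda$ other than $\lambda$.} of an isolated eigenvalue $\lambda$ are within a small distance $\varepsilon$ of $\cL$ in the graph norm, then the nearby points satisfy $|z-\lambda|\leq K\varepsilon^{1/2}$. The best published rates that we know of are those of Strauss \cite{St13}. They are $|z-\lambda|=O(\varepsilon)$ and $|\Re z-\lambda|=O(\varepsilon^2)$, together with $O(\varepsilon)$ for the eigenvectors, again for $\lambda$ in the discrete spectrum. On the other hand, Shargorodsky \cite{Sh13} proved that second order spectra may fail to approximate parts of the essential spectrum. So the isolation hypothesis cannot simply be deleted. Our purpose is to find a sharp substitute for it.

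In Section~\ref{sec2} we define the gap $\gamma$ of an eigenvalue relative to a trial space. It is positive for every eigenvalue of finite multiplicity, and it is never smaller than the spectral gap.

Section~\ref{sec3} contains the main result, Theorem~\ref{main}, which makes no assumption on the spectrum near $\lambda$. Suppose that the eigenvectors are limits of trial vectors with residual $\varepsilon\to0$, and that $\limsup\varepsilon/\gamma<1$. Then the correct number of points converge to $\lambda$, and $|z-\lambda|\leq(1+o(1))\varepsilon$. For isolated eigenvalues this recovers the orders of \cite{St13} with explicit constants. For embedded eigenvalues we know of no earlier convergence rate. Theorem~\ref{sharp} shows that the threshold cannot be raised. Whenever $\lambda$ lies in an interval of spectrum, there are trial spaces with $\varepsilon/\gamma\to1$ whose second order spectra stay a fixed distance from $\lambda$. Theorem~\ref{centre} gives a finer estimate for $\Re z$.

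Section~\ref{sec4} concerns Schr\"odinger operators. At energies where a Mourre estimate holds, trial spaces supported in a ball of radius $L$ have $\gamma\geq c/L$, while cutting off an eigenfunction leaves a residual $o(1/L)$. For fine enough discretisations, a strip of width proportional to $1/L$ then contains the approximations of the eigenvalues and nothing else (Theorem~\ref{strip}). This covers the non-threshold embedded eigenvalues of many-body Coulomb Hamiltonians. We then consider $C^1$ elements of degree $r$ in one dimension. Here the bound on $|\Re z-\lambda|$ is $O(h^{(r-1)/2})$ in \cite[Corollary~4.6]{BH}, and the rates of \cite{St13} give $O(h^{2r-2})$. For smooth potentials, exponentially decaying eigenfunctions and a suitable truncation, Theorem~\ref{fem} shows that the exact order is $h^{2r}$ and identifies the constant. This improves on the known rates for isolated eigenvalues too.

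In Section~\ref{sec5} we compare these asymptotics with the computations reported in \cite{BH}, and we give an explicit model with an embedded eigenvalue.

\subsubsection*{Notation}

Throughout, $A$ is a self-adjoint operator on a complex Hilbert space $\mathcal H$, whose inner product is linear in the first entry. The domain $\dom(A)$ carries the graph norm. A \emph{trial space} is a non-zero finite-dimensional subspace $\cL\subset\dom(A)$. We write $\BB(\rho,b)$ for the \emph{closed} disk of radius $\rho$ and centre $b$. For $u,v\in\dom(A)$ and $z\in\CC$, put
\[
\fq_z(u,v)=\langle(A-z)u,(A-\bar z)v\rangle=\langle Au,Av\rangle-2z\langle Au,v\rangle+z^2\langle u,v\rangle .
\]

\section{The quadratic method and the relative gap}\label{sec2}

Let $Q(z)=\mathbf A_2-2z\mathbf A_1+z^2\mathbf A_0$ be the matrix of $\fq_z$ in a basis of $\cL$. The \emph{second order spectrum} $\spec_2(A,\cL)$ is the set of zeros of $\det Q(z)$. We count its points with their multiplicities as zeros. Thus $z\in\spec_2(A,\cL)$ precisely when some non-zero $u\in\cL$ satisfies
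\[
\fq_z(u,v)=0\qquad\forall v\in\cL .
\]
We call such a $u$ a \emph{vector associated to} $z$. The following facts are standard; compare the proof of \cite[Theorem~2.3]{BH}.

\begin{lem}\label{basic}
Let $t\in\RR$. For all $v\in\dom(A)$ and $z\in\CC$,
\begin{equation}\label{coer}
|\fq_z(v,v)|\geq\big(\|(A-t)v\|-|z-t|\,\|v\|\big)^2 .
\end{equation}
If $u$ is associated to $z\in\spec_2(A,\cL)$, then
\begin{equation}\label{ident}
\|(A-t)u\|=|z-t|\,\|u\|\qquad\text{and}\qquad\langle Au,u\rangle=(\Re z)\|u\|^2 .
\end{equation}
\end{lem}
\begin{proof}
Let $v\neq0$. The quadratic polynomial $\zeta\mapsto\fq_\zeta(v,v)$ equals $\|(A-\zeta)v\|^2\geq0$ for real $\zeta$. Hence it has the form $\|v\|^2(\zeta-\mu)(\zeta-\bar\mu)$, and $|\mu-t|\,\|v\|=\|(A-t)v\|$. The triangle inequality gives \eqref{coer}. For $v=u$ we can take $\mu=z$, which gives \eqref{ident}.
\end{proof}

Fix an eigenvalue $\lambda$ of $A$ and a subspace $\cE\subset\ker(A-\lambda)$ of finite dimension $m\geq1$. Let $\Pi$ be the orthogonal projection onto $\cE$. The \emph{gap relative to $\cL$} is
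\[
\gamma(\cE,\cL)=\inf_{v\in\cL\setminus\cE}\frac{\|(A-\lambda)v\|}{\|v-\Pi v\|}\in[0,\infty].
\]

The main case is $\cE=\ker(A-\lambda)$. Then $\gamma(\cE,\cL)$ is the reduced minimum modulus \cite[\S IV.5]{Ka} of the restriction of $A-\lambda$ to $\cL+\cE$. It is positive, because $A-\lambda$ is injective on the finite-dimensional space $(1-\Pi)\cL$. By the spectral theorem it is at least the distance from $\lambda$ to $\spec(A)\setminus\{\lambda\}$.

Below, $\gamma$ denotes any finite number with $0<\gamma\leq\gamma(\cE,\cL)$, so that
\begin{equation}\label{gap}
\|(A-\lambda)v\|\geq\gamma\|v-\Pi v\|\qquad\forall v\in\cL .
\end{equation}
The second bound in the next lemma is the counterpart of the quadratic enclosures for isolated eigenvalues found in \cite{BL,St11}.

\begin{lem}\label{near}
Let $u$ be associated to $z\in\spec_2(A,\cL)$ and let $\rho=|z-\lambda|$. Then
\[
\|u-\Pi u\|\leq\frac\rho\gamma\|u\|\qquad\text{and}\qquad|\Re z-\lambda|\leq\frac{\rho^2}{\gamma}.
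\]
\end{lem}
\begin{proof}
The first bound follows from \eqref{ident} and \eqref{gap}. The second follows from the first, because $(\Re z-\lambda)\|u\|^2=\langle(A-\lambda)u,u-\Pi u\rangle$.
\end{proof}

If $\rho<\gamma$, it follows that $\Pi u\neq0$. We say that $u$ is \emph{normalised} when $\|\Pi u\|=1$. In that case
\begin{equation}\label{normu}
1\leq\|u\|^2\leq(1-\rho^2/\gamma^2)^{-1}.
\end{equation}

\section{Spectral exactness without a gap}\label{sec3}

We say that $\cL$ \emph{approximates $\cE$ with error $\delta$ and residual $\varepsilon$} if, for every unit vector $\phi\in\cE$, there is $w\in\cL$ such that
\[
\|w-\phi\|\leq\delta\qquad\text{and}\qquad\|(A-\lambda)w\|\leq\varepsilon .
\]
If an orthonormal basis of $\cE$ satisfies the hypothesis of \cite[Corollary~3.2]{BH} with parameter $\varepsilon'$, this holds with $\delta=\sqrt m\,\varepsilon'$ and $\varepsilon=\sqrt m\max\{1,|\lambda|\}\,\varepsilon'$.

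No contour in the resolvent set separates an embedded eigenvalue from the rest of the spectrum. We rely instead on the Cauchy--Schwarz inequality for a form which \eqref{gap} makes non-negative.

\begin{lem}\label{key}
Let $z\in\spec_2(A,\cL)$ with $\rho=|z-\lambda|<\gamma$. Let $u$ be a normalised associated vector and $\phi=\Pi u$. Then
\[
\rho\leq\|(A-\lambda)w\|+\sqrt5\,\rho\,\|u\|\,\|w-\phi\|\qquad\forall w\in\cL .
\]
\end{lem}
\begin{proof}
We may assume that $\lambda=0$ and $z=x+iy\neq0$. By \eqref{gap}, the Hermitian form
\[
\fb(v,v')=\langle Av,Av'\rangle-\rho^2\langle(1-\Pi)v,v'\rangle
\]
is non-negative on $\cL$. Let $e=u-\phi$. From \eqref{ident} we get $\fb(u,u)=\rho^2(\|u\|^2-\|e\|^2)=\rho^2$. Since $\fb(w,w)\leq\|Aw\|^2$, it follows that
\[
|\fb(u,w)|\leq\rho\|Aw\| .
\]

Put $g=z\phi-2(A-x)e$. As $Au=Ae$ and $z^2+\rho^2=2xz$,
\[
0=\fq_z(u,w)=\fb(u,w)+z\langle g,w\rangle .
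\]
The vector $(A-x)e=(1-\Pi)(A-x)u$ is orthogonal to $\phi$, and by \eqref{ident} its norm is at most $|y|\,\|u\|$. Hence $\langle g,\phi\rangle=z$ and $\|g\|^2\leq5\rho^2\|u\|^2$. Therefore $z^2=-\fb(u,w)-z\langle g,w-\phi\rangle$, and
\[
\rho^2\leq\rho\|Aw\|+\sqrt5\,\rho^2\|u\|\,\|w-\phi\| .\qedhere
\]
\end{proof}

We can now state the main theorem. The eigenvalue need not be isolated, and the constants do not depend on $A$, $m$ or $\dim\cL$.

\begin{thm}\label{main}
Let $0<\gamma\leq\gamma(\cE,\cL)$ and let $\cL$ approximate $\cE$ with error $\delta$ and residual $\varepsilon$. Let $\theta>0$ satisfy $\theta^2+5\delta^2<1$, and put
\[
K=\Big(1-\frac{\sqrt5\,\delta}{\sqrt{1-\theta^2}}\Big)^{-1},\qquad\Sigma=\spec_2(A,\cL)\cap\BB(\theta\gamma,\lambda).
\]
\begin{enumerate}
\item[(a)] $\Sigma\subset\BB(K\varepsilon,\lambda)$.
\item[(b)] If $u$ is associated to $z\in\Sigma$, then
\[
|\Re z-\lambda|\leq\frac{K^2\varepsilon^2}{\gamma}\qquad\text{and}\qquad\|u-\Pi u\|\leq\frac{K\varepsilon}{\gamma}\|u\| .
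\]
\item[(c)] If $K\varepsilon<\theta\gamma$, then $\Sigma$ has exactly $2m$ points, counted with multiplicity.
\end{enumerate}
\end{thm}
\begin{proof}
For $z\in\Sigma$ and $\rho=|z-\lambda|$, Lemma~\ref{key} and \eqref{normu} give $\rho\leq\varepsilon+\sqrt5\,\delta\rho/\sqrt{1-\theta^2}$. This is (a), and (b) follows by Lemma~\ref{near}.

For (c), assume that $\lambda=0$. For $0\leq t\leq1$, let
\[
A_t=\begin{bmatrix}tA&\sqrt{1-t^2}\,A\\ \sqrt{1-t^2}\,A&-tA\end{bmatrix}
\]
on $\dom(A)\oplus\dom(A)$. This operator is self-adjoint, being unitarily equivalent to $A\oplus(-A)$. Since $\|A_t(v\oplus0)\|=\|Av\|$, the triple $A_t$, $\cL\oplus0$, $\cE\oplus0$ satisfies the hypotheses with the same $\gamma$, $\delta$ and $\varepsilon$. Its matrix polynomial is
\[
Q_t(z)=\mathbf A_2-2tz\mathbf A_1+z^2\mathbf A_0 .
\]
By (a), $\det Q_t$ has no zero on the circle $|z|=\theta\gamma$. By the argument principle, $\det Q_1=\det Q$ and $\det Q_0$ have the same number of zeros inside that circle.

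The zeros of $\det Q_0$ are $\pm i\sigma_j$, where the $\sigma_j$ are the singular values of $A:\cL\to\mathcal H$. Let $\cL_-\subset\cL$ be spanned by the singular vectors with $\sigma_j\leq\theta\gamma$. We must show that $\dim\cL_-=m$. By \eqref{gap}, $\Pi$ is injective on $\cL_-$, so $\dim\cL_-\leq m$. If $\dim\cL_-<m$, some unit vector $\phi\in\cE$ is orthogonal to $\cL_-$. Let $w\in\cL$ approximate $\phi$ as in the hypothesis, and let $w_+$ be its component orthogonal to $\cL_-$. Then
\[
1-\delta\leq|\langle w,\phi\rangle|\leq\|w_+\|\leq\frac{\|Aw\|}{\theta\gamma}\leq\frac{\varepsilon}{\theta\gamma}.
\]
Thus $\theta\gamma\leq\varepsilon/(1-\delta)\leq K\varepsilon$, a contradiction.
\end{proof}

\begin{col}\label{seq}
Let $\cL_k$ approximate $\cE$ with error $\delta_k\to0$ and residual $\varepsilon_k\to0$. Let $0<\gamma_k\leq\gamma(\cE,\cL_k)$ and suppose that
\[
\limsup_{k\to\infty}\frac{\varepsilon_k}{\gamma_k}<\theta<1 .
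\]
For large $k$, exactly $2m$ points of $\spec_2(A,\cL_k)$ lie in $\BB(\theta\gamma_k,\lambda)$. They all satisfy
\[
|z-\lambda|\leq\big(1+O(\delta_k)\big)\varepsilon_k .
\]
\end{col}
\begin{proof}
In Theorem~\ref{main} we have $K=1+O(\delta_k)$.
\end{proof}

Neither the power of $\varepsilon_k$ nor the leading constant can be improved. Indeed, if $m=1$ and $\cL$ is spanned by a unit vector $w$, then $|z-\lambda|=\|(A-\lambda)w\|$ by \eqref{ident}.

The disks in \cite[Corollary~3.2]{BH} need not be centred at $\lambda$, but they reduce to ours. Let $\cE=\ker(A-\lambda)$ and $b\in\RR$, and suppose that $\spec(A)\setminus\{\lambda\}$ is at distance at least $R'>R$ from $b$. If $u$ is associated to $z\in\BB(R,b)$, then $R'\|u-\Pi u\|\leq\|(A-b)u\|\leq R\|u\|$. So we can take $\phi=\Pi u$ of norm one, and then $\|u\|\leq C=(1-R^2/R'^2)^{-1/2}$. For $w\in\cL$ we have $(z-\lambda)^2=-\fq_z(u,w-\phi)$, which gives $|z-\lambda|\leq C(\varepsilon+3\delta|z-\lambda|)$. For small $\delta$ and $\varepsilon$ this places $z$ in the disk of Theorem~\ref{main}, with $\gamma$ equal to the spectral gap.

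We show next that convergence can break down completely when $\varepsilon_k/\gamma_k\to1$. The device of factorising $Q(z)$ through a nearly Hermitian triangular matrix is taken from Shargorodsky \cite[Lemma~2.2]{Sh13}, and the matrix we use is Kahan's \cite{Kah}. What we add is control of an exact eigenvector and of the ratio $\varepsilon/\gamma$.

\begin{thm}\label{sharp}
Suppose that $\lambda$ belongs to an interval of positive length contained in $\spec(A)$. There exist $c>0$ and trial spaces $\cL_k$, approximating $\cE$ with error $\delta_k\to0$ and residual $\varepsilon_k\to0$, such that
\[
\frac{\varepsilon_k}{\gamma(\cE,\cL_k)}\to1\qquad\text{and}\qquad\spec_2(A,\cL_k)\cap\BB(c,\lambda)=\varnothing\quad\forall k .
\]
\end{thm}
\begin{proof}
After a real affine change of $A$, we can assume that $\lambda=0$ and $[0,3]\subset\spec(A)$. Let $\eta>0$ be small. All the constants implied below are absolute.

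Let $Z_n$ be the strictly upper triangular $n\times n$ matrix with entries $1/(l-j)$ for $j<l$. By Hilbert's inequality, $\|Z_n-Z_n^*\|\leq\pi$. The matrix $Z_n+Z_n^*$ has non-negative entries, so its norm is its largest eigenvalue. Testing on a constant vector shows that this eigenvalue is at least $\frac2n\sum_{l=1}^{n-1}\frac{n-l}{l}$, which tends to infinity. For large $n$, a positive multiple of $Z_n$ is therefore a nilpotent matrix $X+iY$, where $X$ and $Y$ are Hermitian and
\[
\|X\|=1\in\spec(X),\qquad\|Y\|\leq\eta^3 .
\]

Put $B=1-X$ and $T=B+i(\eta-Y)$. The only eigenvalue of $T$ is $1+i\eta$, and
\[
T^*T-B^2=(\eta-Y)^2-i(BY-YB)=\eta^2+O(\eta^3).
\]
Hence $R=(T^*T-B^2)^{1/2}$ is well defined and $R=\eta+O(\eta^2)$. Let
\[
S=\begin{bmatrix}B&R\\R&1\end{bmatrix}-\mu\qquad\text{and}\qquad\mathcal M=\CC^n\oplus0,
\]
where $\mu$ is chosen so that the smallest eigenvalue of $S$ is $0$. Since $0\in\spec(B)\subset[0,2]$, we have $\mu=O(\eta)$ and $\spec(S)\subset[0,3]$. The compression of $(S-z)^2$ to $\mathcal M$ is $(T^*-\mu-z)(T-\mu-z)$, so
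\[
\spec_2(S,\mathcal M)=\{1-\mu\pm i\eta\}.
\]
Let $p\oplus q$ be a unit vector in $\ker S$. Then $q=-(1-\mu)^{-1}Rp$ and $S(p\oplus0)=(-Rq)\oplus Rp$. Also $\|S(v\oplus0)\|\geq\|Rv\|$ for all $v\in\CC^n$. Consequently
\begin{equation}\label{model}
\begin{gathered}
\|q\|=O(\eta),\qquad\|S(p\oplus0)\|\leq\eta+O(\eta^2),\\
\|S(v\oplus0)\|\geq(\eta-O(\eta^2))\|v\|\qquad\forall v\in\CC^n .
\end{gathered}
\end{equation}

We now transplant this model into $\mathcal H$. Replace $S$ and $\mathcal M$ by direct sums of $m$ copies. Complete the $m$ copies of $p\oplus q$ to an orthonormal basis of eigenvectors of $S$. Map these $m$ vectors to an orthonormal basis of $\cE$. Map each of the others in turn to a unit vector, orthogonal to those already chosen, in the spectral subspace of $A$ for a short interval around the corresponding eigenvalue. This is possible because $[0,3]$ lies in the essential spectrum of $A$. For any $\tau>0$ we obtain in this way an isometry $J$ with range in $\dom(A)$ and $\|AJ-JS\|\leq\tau$.

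Let $\cL=J\mathcal M$. As $\tau\to0$, the matrix polynomial of $(A,\cL)$ tends to that of $(S,\mathcal M)$. So we can fix $\tau\leq\eta^2$ such that $\spec_2(A,\cL)$ misses $\BB(1/2,0)$. By \eqref{model}, $\cL$ approximates $\cE$ with error $O(\eta)$ and residual $\eta+O(\eta^2)$, and $\gamma(\cE,\cL)\geq\eta-O(\eta^2)$. Letting $\eta\to0$ gives a sequence with $\limsup\varepsilon_k/\gamma(\cE,\cL_k)\leq1$. By Corollary~\ref{seq}, no subsequence of this ratio has a limit below $1$.
\end{proof}

The bound on $\Re z$ in Theorem~\ref{main}(b) is quadratic in the residual. The last result of this section compares $\Re z-\lambda$ with the \emph{quadratic form} of an approximation error, which can be much smaller when $A$ is unbounded. The proof compares $u$ with an auxiliary trial vector, as is customary in the theory of superconvergence \cite{Wa}.

\begin{thm}\label{centre}
Let $z\in\spec_2(A,\cL)$ with $\rho=|z-\lambda|\leq\gamma/2$, and let $u$ be a normalised associated vector. Let $w\in\cL$ and $\nu\geq0$ be such that $\Pi w=\Pi u$ and
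\[
|\langle(A-\lambda)w,(A-\lambda)v\rangle|\leq\nu\|(A-\lambda)v\|\qquad\forall v\in\cL\cap\cE^\perp .
\]
Put $f=w-\Pi w$ and $\omega=4\nu+10\rho\|f\|$. Then
\begin{align*}
\big|\,\rho\|u\|-\|(A-\lambda)f\|\,\big|&\leq\omega,\\
\big|(\Re z-\lambda)\|u\|^2-\langle(A-\lambda)f,f\rangle\big|&\leq2\omega\|f\|+\omega^2/\gamma .
\end{align*}
\end{thm}
\begin{proof}
Assume that $\lambda=0$. The vector $v=u-w$ lies in $\cL\cap\cE^\perp$, so $\|v\|\leq\|Av\|/\gamma$. Since $\fq_z(u,v)=\fq_z(\Pi w,v)=0$, we have $\fq_z(v,v)=-\fq_z(f,v)$. By \eqref{coer},
\[
\tfrac14\|Av\|^2\leq|\fq_z(f,v)|\leq\big(\nu+2\rho\|f\|+\rho^2\|f\|/\gamma\big)\|Av\| .
\]
Hence $\|Av\|\leq\omega$. Both claims now follow from \eqref{ident}, because $Au=Af+Av$ and
\[
\langle Au,u\rangle=\langle Af,f\rangle+2\Re\langle f,Av\rangle+\langle Av,v\rangle .\qedhere
\]
\end{proof}

One can always achieve $\nu=0$, by letting $w$ minimise $\|(A-\lambda)w\|$ subject to $\Pi w=\Pi u$. For that choice,
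\[
|\Re z-\lambda|\leq|\langle(A-\lambda)f,f\rangle|+70\,\rho\|f\|^2 .
\]

\section{Embedded eigenvalues of Schr\"odinger operators}\label{sec4}

We now verify the condition $\varepsilon<\gamma$ for trial spaces obtained by truncating the domain. In this section $\cE$ is always a full eigenspace, and $\jx=(1+|x|^2)^{1/2}$.

Let $H=-\Delta+V$ act on $L^2(\RR^d;\CC^N)$. Here $V(x)$ is a Hermitian matrix, and multiplication by $V$ is $\Delta$-bounded with relative bound less than one. Thus $\dom(H)=W^{2,2}$. Let $G=x\cdot\nabla+d/2$. We call $t\in\RR$ a \emph{regular energy} if there are $c_0,C_0>0$ and a compact operator $M:\dom(H)\to L^2$ such that
\begin{equation}\label{mourre}
c_0\|v\|^2\leq2\Re\langle Hv,Gv\rangle+C_0\|(H-t)v\|^2+\|Mv\|^2
\end{equation}
for all compactly supported $v\in\dom(H)$.

This is a form of Mourre's estimate \cite{Mo}. In the usual formulation, $2\Re\langle Hv,Gv\rangle$ extends to a bounded quadratic form $\mathfrak c(v)$ on $\dom(H)$, and
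\[
\mathfrak c(Pv)\geq\alpha\|Pv\|^2-\langle M_0v,v\rangle .
\]
Here $\alpha>0$, $M_0$ is compact and self-adjoint, and $P$ is the spectral projection of $H$ for a bounded neighbourhood of $t$. This implies \eqref{mourre} by Young's inequality, because the graph norms of $Pv$ and $(1-P)v$ are bounded by multiples of $\|v\|$ and $\|(H-t)v\|$ respectively. For many-body Coulomb Hamiltonians with the centre of mass removed, the usual estimate holds at every energy which is not a threshold \cite{PSS,FH}. For multichannel operators there is a short and well-known direct argument.

\begin{lem}\label{channels}
Let $V=V_\infty+W$, where $V_\infty$ is a constant Hermitian matrix, $W$ is bounded and $|x|W(x)\to0$ at infinity. Then every real $t\notin\spec(V_\infty)$ is a regular energy.
\end{lem}
\begin{proof}
Let $H_0=-\Delta+V_\infty$ and let $s$ be the distance from $t$ to $\spec(V_\infty)$. For $\xi\in\RR^d$ and $\mu\in\spec(V_\infty)$, either $|\xi|^2\geq s/2$ or $\big||\xi|^2+\mu-t\big|\geq s/2$. Since $\Re\langle H_0v,Gv\rangle=\|\nabla v\|^2$, the Fourier transform gives
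\[
s\|v\|^2\leq2\Re\langle H_0v,Gv\rangle+\tfrac4s\|(H_0-t)v\|^2 .
\]
Moreover,
\begin{align*}
\|(H_0-t)v\|&\leq\|(H-t)v\|+\|Wv\|,\\
|\langle Wv,Gv\rangle|&\leq C\|\jx Wv\|\big(\|v\|+\|(H-t)v\|\big).
\end{align*}
So \eqref{mourre} holds with $M$ a multiple of $\jx W$, which is compact from $W^{2,2}$ to $L^2$.
\end{proof}

Fix a smooth real function $\chi$ supported in $|x|<1$ and equal to $1$ for $|x|\leq1/2$. Put $\chi_L(x)=\chi(x/L)$. The commutator $[H,\chi_L]=-2\nabla\chi_L\cdot\nabla-(\Delta\chi_L)$ has coefficients of size $O(1/L)$, supported in $L/2\leq|x|\leq L$. Hence
\begin{equation}\label{cut}
L\,\|[H,\chi_L]v\|\to0\quad\text{as }L\to\infty\qquad\forall v\in\dom(H).
\end{equation}
The next lemma adapts Mourre's virial argument \cite{Mo} to approximate eigenfunctions.

\begin{lem}\label{weak}
Let $t$ be a regular energy and let $t_k\to t$ in $\RR$. Let $v_k\in\dom(H)$ be unit vectors such that $\|\jx(H-t_k)v_k\|\to0$. Then a subsequence of $v_k$ converges weakly to a non-zero element of $\ker(H-t)$.
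\end{lem}
\begin{proof}
For compactly supported $v\in\dom(H)$ we have $\Re\langle v,Gv\rangle=0$, and so
\[
2\Re\langle Hv,Gv\rangle\leq C\|\jx(H-t_k)v\|\,\|v\|_{W^{1,2}} .
\]
Insert this in \eqref{mourre}, take $v=\chi_Lv_k$ and let $L\to\infty$. By \eqref{cut},
\[
c_0\leq C\|\jx(H-t_k)v_k\|\,\|v_k\|_{W^{1,2}}+C_0\|(H-t)v_k\|^2+\|Mv_k\|^2 .
\]
As $(H-t)v_k\to0$, the sequence is bounded in $\dom(H)$. A subsequence converges weakly in that space to some $\phi\in\ker(H-t)$. Since $M$ is compact, $\|M\phi\|^2\geq c_0$.
\end{proof}

Applied to orthonormal eigenfunctions, the lemma gives a familiar fact: a compact interval of regular energies contains finitely many eigenvalues, each of finite multiplicity. These may be embedded in the continuous spectrum.

\begin{thm}\label{strip}
Let $\Lambda$ be a compact interval of regular energies whose endpoints are not eigenvalues. Let $\lambda_j$ be the eigenvalues of $H$ in $\Lambda$, with eigenspaces $\cE_j$ of dimension $m_j$. There is $c>0$, depending only on $H$ and $\Lambda$, with the following property.

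Let $\cL_L$, for $L\geq1$, be trial spaces of functions supported in $|x|\leq L$. Suppose that $\cL_L$ approximates each $\cE_j$ with error $o(1)$ and residual $\varepsilon_j(L)=o(1/L)$. Then, for large $L$, the set
\[
\{z\in\spec_2(H,\cL_L):\ \Re z\in\Lambda,\ |\Im z|\leq c/L\}
\]
consists of one group of exactly $2m_j$ points for each $j$, and of no other points. The points of the $j$th group satisfy
\[
|z-\lambda_j|\leq(1+o(1))\,\varepsilon_j(L)\qquad\text{and}\qquad|\Re z-\lambda_j|=O\big(L\,\varepsilon_j(L)^2\big).
\]
\end{thm}
\begin{proof}
By Lemma~\ref{weak}, $\|\jx(H-\lambda_j)e\|$ is bounded away from zero over the unit vectors $e\in\dom(H)\cap\cE_j^\perp$. Let $v\in\dom(H)$ be supported in $|x|\leq L$ and let $e$ be its component orthogonal to $\cE_j$. Then $(H-\lambda_j)e=(H-\lambda_j)v$ is supported where $\jx\leq2L$. Hence there is $c_1>0$ such that
\begin{equation}\label{gapL}
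\gamma(\cE_j,\cL)\geq2c_1/L
\end{equation}
for all $j$, all $L\geq1$ and all trial spaces $\cL$ supported in $|x|\leq L$. Apply Theorem~\ref{main} with $\gamma=2c_1/L$ and $\theta=1/2$. For large $L$, the disk $\BB(c_1/L,\lambda_j)$ contains exactly $2m_j$ points of $\spec_2(H,\cL_L)$, and they obey the stated bounds. As $\varepsilon_j(L)=o(1/L)$, they eventually belong to the set in the statement, whatever the value of $c$.

It remains to find $c$ such that this set is covered by the disks, for every $L\geq1$ and every trial space supported in $|x|\leq L$. Suppose that there is no such $c$. Then there are $L_k\geq1$ and points $z_k$ of corresponding second order spectra, outside all the disks $\BB(c_1/L_k,\lambda_j)$, such that
\[
L_k|\Im z_k|\to0\qquad\text{and}\qquad t_k=\Re z_k\to t\in\Lambda .
\]
Let $u_k$ be associated unit vectors. By \eqref{ident}, $\|\jx(H-t_k)u_k\|\leq2L_k|\Im z_k|\to0$. By Lemma~\ref{weak}, $t=\lambda_j$ for some $j$, and along a subsequence $u_k$ converges weakly to a non-zero $\phi\in\cE_j$. Now
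\[
|t_k-\lambda_j|\,|\langle u_k,\phi\rangle|=|\langle(H-t_k)u_k,\phi\rangle|\leq|\Im z_k|\,\|\phi\| .
\]
Thus $L_k|z_k-\lambda_j|\to0$ along that subsequence, a contradiction.
\end{proof}

The hypothesis on $\cL_L$ asks for no decay of the eigenfunctions beyond square integrability. Indeed, if $H\phi=\lambda\phi$, then $\|(H-\lambda)\chi_L\phi\|=o(1/L)$ by \eqref{cut}. So it is enough that the discretisation of the ball approximates $\chi_L\phi$ to within $o(1/L)$ in $W^{2,2}$. The conclusion is asymptotic. It does not certify, from a single value of $L$, that a given enclosure contains an eigenvalue.

The bound \eqref{gapL} can also be proved without a Mourre estimate. The next lemma applies, with $\kappa=2$ and $\lambda=1$, to the Wigner--von Neumann potential \cite[\S XIII.13]{RS} extended evenly to $\RR$.

\begin{lem}\label{wvn}
Let $d=N=1$ and let $V$ be bounded. Suppose that $-y''+Vy=\lambda y$ has linearly independent solutions $\psi=O(\jx^{-\kappa})$ and $\vartheta=O(\jx^{\kappa})$, where $\kappa>1/2$. There is $c>0$ such that $\gamma(\cE,\cL)\geq c/L$ for all $L\geq1$ and all trial spaces supported in $[-L,L]$.
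\end{lem}
\begin{proof}
Normalise so that $\psi\vartheta'-\psi'\vartheta=1$. Let $v\in\cL$ and $g=(H-\lambda)v$. Variation of constants gives
\[
v(x)=b\,\psi(x)+\psi(x)\int_0^x\vartheta g+\vartheta(x)\int_x^{\pm\infty}\psi g ,
\]
where $b=(\vartheta'v-\vartheta v')(0)$ and the sign is that of $x$. Hence
\[
|v(x)-b\,\psi(x)|\leq C\min\{1,(L/|x|)^\kappa\}\,\|g\|_{L^1}.
\]
Since $\|g\|_{L^1}\leq\sqrt{2L}\,\|g\|$ and $\kappa>1/2$, we get $\|v-\Pi v\|\leq\|v-b\psi\|\leq C'L\|g\|$.
\end{proof}

We turn to exact asymptotics for finite elements. From here on $d=1$, and we change the assumptions so as to include confining potentials. Let $V$ be smooth, Hermitian and bounded below. Suppose that $V$ and each of its derivatives are $O(e^{b|x|})$ for every $b>0$. Let $H$ be the Friedrichs extension of $-\mathrm d^2/\mathrm dx^2+V$ in $L^2(\RR;\CC^N)$. Let $\lambda$ be an eigenvalue of multiplicity $m$, and suppose that for some $a>0$,
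\begin{equation}\label{decay}
\psi^{(j)}(x)=O(e^{-a|x|})\qquad\forall\psi\in\cE,\ j\geq0 .
\end{equation}
By the differential equation, this holds as soon as the eigenfunctions themselves decay exponentially.

Fix $r\geq3$ and divide $[-L,L]$ into cells of length $h$. Let $\cL_L^h$ consist of the functions in $C^1(\RR;\CC^N)$ which vanish outside $[-L,L]$ and are polynomials of degree at most $r$ on each cell. Both $v$ and $v'$ vanish at $\pm L$, so $\cL_L^h\subset\dom(H)$. Put
\[
\alpha_r=\frac{(r-1)!}{(2r-2)!\,\sqrt{2r-1}}\qquad\text{and}\qquad\beta_r=\frac{\alpha_r^2}{2(2r+1)(2r-3)} .
\]

\begin{thm}\label{fem}
Under these assumptions, let $\gamma=\min\{1,\gamma(\cE,\cL_L^h)\}$. Let $h\to0$ and $L\to\infty$ in such a way that
\begin{equation}\label{regime}
e^{-aL}=O(h^{r+1})\qquad\text{and}\qquad h^2\gamma^{-3}\to0 .
\end{equation}
Then eventually exactly $2m$ points of $\spec_2(H,\cL_L^h)$ lie in $\BB(\gamma/2,\lambda)$. For each of these points $z$ there is a unit vector $\phi\in\cE$ such that
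\begin{align*}
|\Im z|&=(\alpha_r+o(1))\,\|\phi^{(r+1)}\|\,h^{r-1},\\
\Re z-\lambda&=(\beta_r+o(1))\,\|\phi^{(r+1)}\|^2\,h^{2r}.
\end{align*}
\end{thm}

The second condition in \eqref{regime} is automatic when $\lambda$ is isolated. When $\lambda$ is embedded and \eqref{gapL} holds, it follows from $h^2L^3\to0$. In both cases $L$ can be taken proportional to $\log(1/h)$.

\begin{proof}
We first construct trial vectors. All estimates are uniform over $\psi\in\cE$ with $\|\psi\|\leq2$. Let $\tilde\psi=\zeta_L\psi$, where $\zeta_L$ is smooth, supported in $[-L,L]$, equal to $1$ on $[1-L,L-1]$, and has derivatives bounded independently of $L$. Define $\cI\psi$ by requiring that it is $C^1$, that it vanishes for $x\leq-L$, and that $(\cI\psi)''$ is the cellwise $L^2$ projection of $\tilde\psi''$ onto the polynomials of degree at most $r-2$. Let $g=\cI\psi-\tilde\psi$. On each cell $g''$ is orthogonal to linear functions, so $g$ and $g'$ vanish at all the nodes. In particular $\cI\psi\in\cL_L^h$.

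Let $P$ be the monic Legendre polynomial of degree $r-1$ on $[0,1]$. On a cell $[x_l,x_l+h]$, Taylor's formula and \eqref{decay} give
\begin{equation}\label{taylor}
g''(x_l+hs)=-\frac{h^{r-1}}{(r-1)!}\,\tilde\psi^{(r+1)}(x_l)P(s)+O(h^re^{-a|x_l|}).
\end{equation}
Integrating twice, we find that
\begin{equation}\label{gsmall}
|g(x)|\leq Ch^{r+1}e^{-a|x|}.
\end{equation}
For the standard Legendre polynomials $P_k$ on $[-1,1]$, the leading coefficient is $2^{-k}\binom{2k}{k}$, the squared norm is $2/(2k+1)$, and $(2k+1)\int_{-1}^sP_k=P_{k+1}(s)-P_{k-1}(s)$. Hence
\[
\int_0^1P^2=((r-1)!)^2\alpha_r^2\qquad\text{and}\qquad\int_0^1\Big(\int_0^sP\Big)^2\mathrm ds=((r-1)!)^2\beta_r .
\]
Square \eqref{taylor} and its integral from $x_l$, and sum over the cells. The resulting Riemann sums give
\begin{equation}\label{gnorm}
\begin{aligned}
\|g''\|^2&=h^{2r-2}\big(\alpha_r^2\|\psi^{(r+1)}\|^2+o(1)\big),\\
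\|g'\|^2&=h^{2r}\big(\beta_r\|\psi^{(r+1)}\|^2+o(1)\big).
\end{aligned}
\end{equation}

Write $U=V-\lambda$. By \eqref{decay} and \eqref{regime}, both $\|\tilde\psi-\psi\|_{W^{2,2}}$ and $\|(H-\lambda)\tilde\psi\|$ are $O(h^{r+1})$. By \eqref{gsmall}, so are $\|g\|$ and $\|Ug\|$. Therefore
\begin{equation}\label{resid}
\|\cI\psi-\psi\|=O(h^{r+1})\quad\text{and}\quad\|(H-\lambda)\cI\psi+g''\|=O(h^{r+1}).
\end{equation}
So $\cL_L^h$ approximates $\cE$ with error $O(h^{r+1})$ and residual $O(h^{r-1})=o(\gamma)$. Corollary~\ref{seq} gives the number of points, and shows that each of them has $\rho=|z-\lambda|=O(h^{r-1})$.

Let $z$ be one of these points, $u$ a normalised associated vector and $\phi=\Pi u$. By \eqref{normu}, $\|u\|\to1$. The linear map $\Pi\cI:\cE\to\cE$ differs from the identity by $O(h^{r+1})$. Hence there is $\psi=\phi+O(h^{r+1})$ in $\cE$ such that $w=\cI\psi$ satisfies $\Pi w=\phi$. Put $f=w-\phi$. Then \eqref{resid} gives
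\[
\|f\|=O(h^{r+1})\qquad\text{and}\qquad\|(H-\lambda)f\|=\|g''\|+O(h^{r+1}).
\]
Using $w-\psi=g+(\tilde\psi-\psi)$ and integrating by parts, we also get
\begin{align*}
\langle(H-\lambda)f,f\rangle&=\langle(H-\lambda)w,w-\psi\rangle\\
&=\|g'\|^2-\langle g,(\tilde\psi-\psi)''\rangle+O(h^{2r+2})=\|g'\|^2+O(h^{2r+2}).
\end{align*}

It remains to estimate $\nu$ in Theorem~\ref{centre}. Let $v\in\cL_L^h\cap\cE^\perp$ and $y=(H-\lambda)v$. Then $\|v\|\leq\|y\|/\gamma$. Since $V$ is bounded below, also $\|v'\|\leq C\|y\|/\gamma$. By construction $\langle g'',v''\rangle=0$, so
\[
\langle g'',y\rangle=\langle g,(Uv)''\rangle=\langle g,(U''+U^2)v+2U'v'-Uy\rangle .
\]
By \eqref{gsmall} and the growth condition on $V$, this is $O(h^{r+1}\gamma^{-1})\|y\|$. In view of \eqref{resid}, we can take $\nu=O(h^{r+1}\gamma^{-1})$. Then
\[
\omega=O(h^{r+1}\gamma^{-1})=o(h^{r-1}),\qquad2\omega\|f\|+\omega^2/\gamma=O(h^{2r+2}\gamma^{-3})=o(h^{2r}).
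\]
The map $\psi\mapsto\|\psi^{(r+1)}\|$ is a norm on $\cE$, so $\|\phi^{(r+1)}\|$ is bounded away from zero. Theorem~\ref{centre} and \eqref{gnorm} now give the formula for $\Re z-\lambda$, and the formula for $|\Im z|$ with $\rho$ in its place. Finally, $|\Re z-\lambda|=o(\rho)$, so $|\Im z|/\rho\to1$.
\end{proof}

\section{Benchmark examples}\label{sec5}

For cubic Hermite elements and a simple eigenvalue with normalised eigenfunction $\phi$, Theorem~\ref{fem} reads
\begin{equation}\label{cubic}
|\Im z|\sim\frac{\|\phi^{(4)}\|}{\sqrt{720}}\,h^2\qquad\text{and}\qquad\Re z-\lambda\sim\frac{\|\phi^{(4)}\|^2}{30240}\,h^6 .
\end{equation}
The first formula accounts for the slope $2$ observed in \cite{BH} for the harmonic and anharmonic oscillators, and its constant can be checked against the data given there. For $V(x)=x^2$ the eigenfunctions are also eigenfunctions of the Fourier transform, so $\|\phi^{(4)}\|^2=\int x^8|\phi|^2$. Table~\ref{tab} compares \eqref{cubic} with the enclosures in \cite[Table~2]{BH}, which were computed with $h=0.03$ and Dirichlet conditions at $\pm6$. They agree in all the digits reported.

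\begin{table}[ht]
\centering
\begin{tabular}{|c|r|r|r|}
\hline
$\lambda$ & $16\,\|\phi^{(4)}\|^2$ & $10^5|\Im z|$ from \eqref{cubic} & $10^5|\Im z|$ in \cite{BH}\\ \hline
1 & 105 & 8.6 & 9\\ \hline
3 & 945 & 25.8 & 26\\ \hline
5 & 4305 & 55.0 & 55\\ \hline
7 & 13545 & 97.6 & 98\\ \hline
9 & 33705 & 153.9 & 154\\ \hline
\end{tabular}
\caption{Predicted and reported half-lengths of the enclosures for the harmonic oscillator.\label{tab}}
\end{table}

For a model with an embedded eigenvalue, let $s(x)=\operatorname{sech}x$ and
\[
V=\begin{bmatrix}-6s^2&5s\\5s&2-7s^2\end{bmatrix},\qquad\psi=\begin{bmatrix}s^2\\ s\end{bmatrix}.
\]
From $s''=s-2s^3$ and $(s^2)''=4s^2-6s^4$ we get $H\psi=\psi$. The essential spectrum of $H$ is $[0,\infty)$, so the eigenvalue $1$ is embedded. It is simple. Indeed, by Levinson's theorem \cite[Chapter~3]{CL} the equation $Hy=y$ has a basis of solutions asymptotic at $+\infty$ to constant vectors times $e^{\pm ix}$ and $e^{\pm x}$, so the square integrable solutions form a space of dimension at most one.

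By Lemma~\ref{channels} the energy $1$ is regular, so \eqref{gapL} holds. Also \eqref{decay} holds with $a=1$. Take $r=3$ and $L=4\log(1/h)+O(1)$. Then \eqref{regime} is satisfied, and a conjugate pair of $\spec_2(H,\cL_L^h)$ converges to $1$ according to \eqref{cubic}, with $\phi=\psi/\|\psi\|$. By Theorem~\ref{strip}, for small $h$ every other point with real part in $[\frac12,\frac32]$ has $|\Im z|>c/L$. Thus the enclosure of the eigenvalue has length of order $h^2$, while the other enclosures centred in this interval have length at least of order $1/\log(1/h)$.

\end{document}
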